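# Seniority Pricing Provides Forecast-Free, Horizon-Free Welfare Guarantees in Thick Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The welfare guarantee of Cashore, Frazier and Tardos for all equilibria of a stochastic ridesharing network needs a platform that knows the law of future demand. It holds only in a large-market limit with a fixed horizon. We propose *seniority pricing*, a budget-balanced posted-price mechanism that knows only an upper bound $V$ on rider values. Drivers take turns in an order that is drawn once and never changes. Demand is exogenous but arbitrarily correlated, drivers are heterogeneous, and the horizon may be infinite.

Suppose drivers observe only the play of agents ahead of them in the order, which determines the prices they are offered. Then every approximate Nash equilibrium loses on average at most $4V\sqrt D$ per route and period with $D$ riders, plus the drivers' regrets. The benchmark is an optimally coordinated fleet in which each driver is routed on her own information. Suppose instead that drivers observe all play, the scenario tree is public and finitely branching, and arbitrarily small random bonuses break ties. Then all exact subgame-perfect equilibria produce the same play and, up to the bonuses, obey the same bound.

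The order $\sqrt D$ is optimal among mechanisms that quote each rider one price. In contrast, every symmetric, voluntary, nearly unsubsidized finite mechanism that restarts each period and does not know driver costs can lose $\Omega(D)$ in equilibrium when patient drivers monitor one another.

## 1 Introduction

Ridesharing markets are long-lived and hard to forecast. Demand depends on weather, events and outages that no model lists in full. Drivers have private costs and private knowledge. They also meet day after day, and can withhold supply together to raise prices [18, 21].

Cashore, Frazier and Tardos [5] set a demanding goal for pricing in a stochastic network: *every* equilibrium should have high welfare, and not only the one the platform intends. Their stochastic spatiotemporal pricing (SSP) mechanism re-solves a convex program over a scenario tree in each period. Its guarantee holds as the market grows while the network, the tree and the horizon stay fixed.

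Two obstacles separate this from a guarantee for an ongoing market. First, the platform must know the tree, whose size is generally exponential in the horizon. Second, prices that respond to supply let drivers reward and punish one another. However large the market is, patient drivers may use this to collude.

This paper addresses both obstacles with one mechanism. Each driver receives a random rank once, and riders receive random ranks as they arrive. Within a period, agents act in order of rank. Each route has a stack of open requests. A rider is quoted slightly more than the price at the top of the stack, and joins the stack if she accepts. A driver may serve the top request and collect its price. Stacks are cleared at the end of the period.

The platform forecasts nothing and leaves planning to the drivers. Because the order is *permanent*, a driver cannot affect the prices of the agents who determine hers, so retaliation has no channel through prices. Because the order is *random*, the drivers and riders who ought to be matched see nearly the same prices on average.

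Our contributions are as follows.

- In §2 and §3 we describe a finite market with an arbitrary exogenous demand process, and its welfare benchmarks.
- In §4 we define the mechanism. When drivers observe only the play of their seniors, every approximate Nash equilibrium loses on average at most $4V\sqrt D$ per route and period, plus the drivers' regrets (Theorem 1). The constant does not depend on the horizon, the discount factor, the network or the demand process.
- In two-level markets, where private shocks are conditionally independent, the same holds with constant $5$ against a planner who sees all private shocks. If value densities are bounded below and regrets are small, prices on a busy route also concentrate around a single value (Theorem 2).
- When drivers observe all play on a public, finitely branching scenario tree, small tie-breaking bonuses make the play of exact subgame-perfect equilibria unique. It obeys the bound of Theorem 1 however patient the drivers are (Theorem 3).
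- No mechanism that quotes each rider a single price improves on the order $\sqrt D$ (Theorem 4).
- In §5 we consider symmetric, voluntary, nearly unsubsidized finite mechanisms that restart each period and do not know driver costs. With patient drivers who monitor one another, each has an equilibrium that loses $\Omega(D)$ in some market (Theorem 5).

The bounds are informative when routes are thick, as they are in the limit studied in [5]. We use a lever that [5] excludes, namely a priority order among drivers. We do not treat cartels with side payments, or approximate equilibria in which drivers observe all play.

### 1.1 Related Work

The closest work is [5], from which we take the objective, the two-level view of randomness and the add-passenger disutility. It builds on Ma, Fang and Parkes [13], who implement the optimum when future demand is known. Drivers in [5] use Markov strategies and observe the supply vector, and no convergence rate is given. Yu and Ma [20] learn prices from week to week under stationary conditions. Kanoria and Qian [10] control a closed network without knowing arrival rates, with non-strategic supply. Yu, Ma and Wierman [21] and Tripathy, Bai and Heese [18] study coordinated log-offs, and propose price floors, bonuses and freeze periods.

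A large population does not by itself rule out collusion [4, 6]. Anti-folk theorems [9, 16] rule it out when individual deviations are hard to detect, for populations that are large relative to the players' patience. Our bounds need no relation between the two. Efficient dynamic mechanisms such as [3] use a model of the future and provide one efficient equilibrium.

Our ingredients have precedents. Ashlagi, Leshno, Qian and Saberi [2] show that queue lengths act as self-adjusting prices, with a loss governed by the step size. Random-order analyses of allocation and trade appear in [1, 11, 12]. Splitting welfare into the gains of the two sides at posted prices is standard [7]. Triangular payoffs make serial cost sharing dominance solvable [14], and unequal treatment is a known route to unique implementation [17, 19]. What is new here, to our knowledge, is to reuse one random order in every period of a dynamic market. This turns a static random-order estimate into a bound on all equilibria of a stochastic game of any length.

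## 2 Model Description

**Network and Scenario.** There is a finite set $\mathcal L$ of locations, and a *route* is a pair $e\in\mathcal L^2$. Periods are $t=1,\dots,T$ with $T\le\infty$. The discount factor is $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. For a sequence of random variables $y_t$ we write
$$\mathcal E[y_t]=\mathbb E\sum_{t=1}^T\beta^{t-1}y_t .$$
All exogenous randomness is collected in a *scenario* $\omega$, whose law is arbitrary and unknown to the platform. All functions below are measurable.

**Riders.** There is a countable set of potential riders, each attached to one route and one period. The scenario specifies which are present and their values $v_j\in[0,V]$. Let $D_{e,t}$ be the number present on route $e$ in period $t$. We assume $\mathcal E[\sum_e D_{e,t}]<\infty$. Riders leave at the end of their period.

**Drivers.** There is a finite set $\mathcal M$ of drivers. In every period each driver makes one *move* from a finite set. This set contains the routes and possibly other moves, such as continuing a trip or staying offline. A route can be driven empty or with one rider.

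A move has a cost $c_{i,t}$, and carrying a rider adds a disutility $X_{i,t}\ge0$. Both are uniformly bounded. They depend on the move, on $\omega$, and on driver $i$'s own earlier moves, and on nothing else. Her nonempty set of available moves depends only on $\omega$ and her earlier moves. This allows random travel times, entry and exit, fatigue and location preferences.

**Information.** At the start of period $t$, driver $i$ receives a *signal*, which is a function of $\omega$. It includes her earlier signals. Together with her earlier moves, it determines her available moves and their disutilities. Otherwise signals are arbitrary, and may carry private information about future demand.

**Utility and Welfare.** A driver's utility is her expected discounted pay minus her costs and disutilities. Welfare $W$ is the expected discounted value of the served riders minus all costs and disutilities. Our bounds are stated in terms of
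$$B=\mathcal E\Big[\sum_e\sqrt{D_{e,t}}\Big].$$

**Two Special Cases.** Theorem 1 needs nothing more. Theorems 2 and 3 each use one of the following assumptions.

**Assumption 1 (two-level market).** *Each period has finitely many potential riders. The scenario consists of a public process $\xi$ and private noise $u_a$ for each driver and each potential rider, all mutually independent. Driver $i$'s signal is $(\xi_{1:t},u_{i,1:t})$. Together with her earlier moves, it determines her available moves, costs and disutilities. The presence and value of a period-$t$ rider $j$ are functions of $(\xi_{1:t},u_j)$.*

In this case we put $\bar D_{e,t}=\mathbb E[D_{e,t}\mid\xi]$ and $\bar B=\mathcal E[\sum_e\bar D_{e,t}^{1/2}]$. Jensen's inequality gives $B\le\bar B$.

**Assumption 2 (public scenario tree).** *All drivers receive the same signal $\omega_t$, which takes finitely many values. Together with a driver's earlier moves, it determines her available moves, costs and disutilities. Given the whole sequence of signals, the rider data of different periods are independent, and the law of the period-$t$ data depends only on $\omega_t$.*

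The last condition holds automatically if $\omega_t$ reveals the current riders and their values.

## 3 Optimal Centralized Solutions

A *plan* for a driver specifies an available move in each period as a function of her signal.

**Definition 1.** A *marked profile* consists of a plan for each driver and, for each $(e,t)$, two sets: a set $I_{e,t}$ of drivers whose plans take route $e$ in period $t$, and a set $R_{e,t}$ of riders present there. The sets may depend on all of $\omega$. Plans and sets may also use auxiliary randomness that is independent of everything else. The *value* of the profile is
$$\mathrm{Val}=\mathcal E\Big[\sum_e\Big(\sum_{j\in R_{e,t}}v_j-\sum_{i\in I_{e,t}}X_{i,t}-V\big(|R_{e,t}|-|I_{e,t}|\big)^+\Big)-\sum_i c_{i,t}\Big],\tag{1}$$
with costs and disutilities evaluated along the plans. Let $\mathrm{OPT}$ be the supremum of $\mathrm{Val}$.

If $|I_{e,t}|=|R_{e,t}|$ throughout, then (1) is the welfare obtained by matching the marked agents. Otherwise, trimming the larger set does not decrease (1). So $\mathrm{OPT}$ is the best welfare of an obedient fleet in which each driver is routed on her own information and matching on each route is optimal.

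The *first best* $\mathrm{FB}$ is the supremum of welfare for a planner who controls every driver and sees all signals and rider data up to the current period. If drivers share a signal that reveals the rider data, then $\mathrm{OPT}=\mathrm{FB}$. In two-level markets, the next lemma lets drivers imitate the planner without communicating.

**Lemma 1.** *Under Assumption 1, fix a planner policy with welfare $W^\circ$. There is a marked profile with the following properties.*

1. *The right side of (1), without the term $V(|R_{e,t}|-|I_{e,t}|)^+$, equals $W^\circ$.*
2. *For each $(e,t)$, given $\xi$, the agents are marked independently and $\mathbb E[|I_{e,t}|\mid\xi]=\mathbb E[|R_{e,t}|\mid\xi]$.*

*Moreover, property 2 implies $\mathbb E[(|R_{e,t}|-|I_{e,t}|)^+\mid\xi]\le(\bar D_{e,t}/2)^{1/2}$.*

*Proof.* For each agent $a$, draw fresh independent copies of all other agents' noise and of the planner's randomization. Together with $\xi$ and $u_a$, these form $a$'s own copy of the market. Given $\xi$, the copies are independent and each has the law of the true market. Run the planner in every copy, and mark an agent when she is matched in her own copy.

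Driver $i$'s plan is to make the moves she is given in her copy. This uses only her signal and the auxiliary randomness. The moves are available to her, at the same costs, in the true market. Properties 1 and 2 follow by linearity of expectation.

Given $\xi$, the difference $|R_{e,t}|-|I_{e,t}|$ has mean zero and variance at most $2\mathbb E[|R_{e,t}|\mid\xi]\le2\bar D_{e,t}$. Its expected positive part is half its expected absolute value, and so is at most $\frac12(2\bar D_{e,t})^{1/2}$. ∎

## 4 The Seniority Pricing Mechanism

**Definition 2.** Every driver and every potential rider receives a rank, uniform on $[0,1]$ and independent of everything else. A driver keeps her rank forever. Agents of smaller rank are *senior*.

At the start of each period, every route has an empty stack of requests. Its *top price* is the price of the top request, or $0$ if the stack is empty. All drivers and all present riders then take one turn each, in increasing order of rank.

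- The $n$-th rider to take a turn on a route in this period is quoted the top price plus $V/(2\sqrt n)$. If her value is at least the quote, she places a request at that price on top of the stack.
- A driver sees the top prices on her available routes and makes a move. If the move is a route with a nonempty stack, she may remove the top request and serve it. The rider then pays her the price of the request.

Requests that remain at the end of the period are cancelled without payment.

Every fare passes in full from a rider to a driver. Requesting exactly when her value is at least the quote is a dominant strategy for a rider. Top prices lie in $[0,V]$, because each request's price was accepted by some rider.

Let $P_{a,e,t}$ be the top price on route $e$ in period $t$ just before agent $a$'s turn. For a driver this is defined for every route, wherever she is. For a rider $j$, on her own route and period, we write $P_j$.

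### 4.1 One-Way Influence

A driver's *senior record* lists the identities, ranks, quotes and choices of her seniors in all turns so far. It determines every price she sees.

**Definition 3.** Information is *one-way* if each driver observes only her signals, her rank, her own past choices, the top prices on her available routes, and whatever further part of her senior record the platform discloses.

Strategies may depend on all past observations and on random seeds. Seeds may be shared among drivers, and are independent of $\omega$ and the ranks. A profile is an *$(\epsilon_i)$-equilibrium* if no driver $i$ can raise her ex ante utility by more than $\epsilon_i$ by changing her strategy.

A driver who learns about play only through her own offers, trips and earnings has one-way information. The platform may also show her a live map of her seniors, who form a random sample of the fleet.

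**Lemma 2.** *Assume one-way information, and fix $\omega$ and the seeds. For every $r$, everything that happens in turns of rank below $r$, in all periods, is determined by the identities, ranks and strategies of the agents of rank below $r$. In particular, $P_{i,e,t}$ does not change when driver $i$ changes her strategy.*

*Proof.* We use induction over these turns in chronological order. Consider a turn of agent $a$. The stacks were empty at the start of the period, so they were built by turns of smaller rank. If $a$ is a rider, those turns determine her quote, and hence her answer. If $a$ is a driver, her signal is fixed. Her available moves and all her other observations are determined by her rank and by earlier turns of rank at most her own. ∎

### 4.2 Robustness of Equilibria Under Seniority Pricing

**Theorem 1 (Welfare-robustness over any horizon).** *Under seniority pricing with one-way information, every $(\epsilon_i)$-equilibrium satisfies*
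$$W\ \ge\ \mathrm{OPT}-4VB-\sum_i\epsilon_i .$$

If each route has about $k$ riders per period, the term $4VB$ is about $4V/\sqrt k$ per rider. A driver who errs by $\epsilon$ per period costs the market at most $\epsilon$ per period. The $\epsilon_i$ may differ, so a few drivers may play very badly. The proof uses only deviations to plans, so $\epsilon_i$ can also be read as the regret of a learning driver against her best plan.

**Theorem 2 (Two-level markets).** *Under Assumption 1 and one-way information, every $(\epsilon_i)$-equilibrium of seniority pricing satisfies*
$$W\ \ge\ \mathrm{FB}-5V\bar B-\sum_i\epsilon_i .$$
*Suppose also that each rider's value, given $\xi$ and her presence, has a density of at least $\kappa/V>0$ on $[0,V]$. Then there are prices $p_{e,t}$, depending only on $\xi_{1:t}$, such that every $(\epsilon_i)$-equilibrium satisfies*
$$\mathcal E\Big[\sum_e\sum_{j}(P_j-p_{e,t})^2\Big]\le\frac{2V}{\kappa}\Big(5V\bar B+\sum_i\epsilon_i\Big),$$
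*where $j$ ranges over the riders present on $(e,t)$.*

A platform may be unable to control what drivers see. Under *full monitoring*, drivers know all driver ranks and observe every turn as it happens. They may also share payoff-irrelevant random signals. At the end of a period, everything about that period becomes public. A *perfect equilibrium* is a profile that is a Nash equilibrium from the start of every period, after every history. Every subgame-perfect equilibrium is one.

An indifferent senior could punish a junior at no cost, so we break ties. A *choice* is a move together with the decision whether to carry a rider. Fix any $\tau>0$. At the outset, the platform draws and announces independent bonuses $b_{i,t,a}$, uniform on $[0,\tau]$. It pays $b_{i,t,a}$ if driver $i$ makes choice $a$ in period $t$. Bonuses are transfers and do not count toward welfare.

**Theorem 3 (Welfare-robustness under full monitoring).** *Under Assumption 2 and full monitoring, seniority pricing with these bonuses has a subgame-perfect equilibrium $\sigma^*$. For almost every draw of driver ranks and bonuses, every perfect equilibrium produces the same play as $\sigma^*$ with probability one. Averaged over the draw, its welfare satisfies*
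$$W\ \ge\ \mathrm{OPT}-4VB-\tau|\mathcal M|\sum_{t=1}^T\beta^{t-1}.$$

This includes $T=\infty$ with $\beta$ arbitrarily close to $1$.

**Theorem 4 (The rate is optimal).** *There is a constant $c>0$ with the following property. For all large $k$, there is a one-period, one-route market with $V=1$, with $k$ obedient zero-cost drivers, and with $2k$ riders whose values are i.i.d. from a known law. In it, every mechanism that learns about each rider only through one take-it-or-leave-it quote, and serves only riders who accept, has $W\le\mathrm{OPT}-c\sqrt k$. The quotes and their order may be adaptive.*

We prove Theorem 4 in Appendix A.

### 4.3 Proof of Theorems 1 and 2

Since fares are transfers, welfare is rider surplus plus driver utility. We bound each in terms of top prices, and then show that the prices nearly cancel.

**What do the riders gain?**

**Lemma 3.** *On a route with $D$ riders in some period, rider surplus is always at least $\sum_j(v_j-P_j)^+-2V\sqrt D$.*

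*Proof.* Assume $D\ge1$. If every request were served, each rider would gain the positive part of her value minus her quote. The total would be at least
$$\sum_j(v_j-P_j)^+-\sum_{n=1}^D\frac V{2\sqrt n}\ \ge\ \sum_j(v_j-P_j)^+-V\sqrt D .$$
Every price step is at least $\eta=V/(2\sqrt D)$. So the $h$-th cancelled request from the bottom of the stack has price at least $h\eta$. Cancellation therefore destroys surplus of at most $\sum_{h\ge1}(V-h\eta)^+\le V^2/(2\eta)=V\sqrt D$. ∎

**Marked drivers and marked riders see similar prices.**

**Lemma 4.** *Assume one-way information. Fix a strategy profile, $\omega$, the seeds, and a pair $(e,t)$. Let $I$ be a fixed set of drivers and $R$ a fixed set of riders present on $(e,t)$. Then, in expectation over the ranks,*
$$\mathbb E\Big[\sum_{j\in R}P_j-\sum_{i\in I}P_{i,e,t}\Big]\le V\sqrt{2D_{e,t}}+V(|R|-|I|)^+ .$$

*Proof.* Prices lie in $[0,V]$, so by trimming the larger set we may assume $|I|=|R|=m\le D_{e,t}$. Condition on the ranks of all agents outside $I\cup R$, and on the set $\rho_1<\dots<\rho_{2m}$ of ranks held by $I\cup R$. The members of $I\cup R$ are assigned to these ranks by a uniformly random permutation.

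Let $Z_s=1$ if $\rho_s$ belongs to a rider and $Z_s=-1$ otherwise. Let $P_{(s)}$ be the top price on $(e,t)$ just before that turn. By Lemma 2, $P_{(s)}$ is determined by the owners of $\rho_1,\dots,\rho_{s-1}$. Since $\sum_sZ_s=0$, the quantity to be bounded is
$$\mathbb E\sum_{s=1}^{2m}Z_s\big(P_{(s)}-V/2\big).$$

Let $S_n$ be the sum of the last $n$ signs. Given the first $s-1$ owners, $Z_s$ has mean $S_n/n$, where $n=2m-s+1$. Distinct signs have covariance $-1/(2m-1)$, so $\mathbb E S_n^2\le n$. The quantity is therefore at most
$$\frac V2\sum_{n=1}^{2m}\frac{\mathbb E|S_n|}{n}\le\frac V2\sum_{n=1}^{2m}\frac1{\sqrt n}\le V\sqrt{2m}.\qquad\blacksquare$$

**All equilibria are nearly optimal.** Fix an $(\epsilon_i)$-equilibrium and a marked profile. All prices below are those of equilibrium play.

Driver $i$ could follow her plan, and serve the top request on her route whenever its price exceeds her disutility. By Lemma 2, this deviation leaves every $P_{i,e,t}$ unchanged. When her plan takes route $e$ in period $t$, she therefore earns $(P_{i,e,t}-X_{i,t})^+-c_{i,t}$. This is also correct for an empty stack, since $X_{i,t}\ge0$.

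Bound the positive part below by $P_{i,e,t}-X_{i,t}$ if $i\in I_{e,t}$, and by $0$ otherwise. Summing the equilibrium conditions shows that total driver utility is at least
$$\mathcal E\Big[\sum_e\sum_{i\in I_{e,t}}(P_{i,e,t}-X_{i,t})-\sum_ic_{i,t}\Big]-\sum_i\epsilon_i.\tag{2}$$

For a rider $j$ present on $(e,t)$, define
$$\Delta_j=(v_j-P_j)^+-\mathbf 1\{j\in R_{e,t}\}(v_j-P_j)\ \ge\ 0 .$$
By Lemma 3, total rider surplus is at least
$$\mathcal E\Big[\sum_e\sum_{j\in R_{e,t}}(v_j-P_j)\Big]+\mathcal E\Big[\sum_e\sum_j\Delta_j\Big]-2VB.\tag{3}$$

Add (2) and (3). The ranks are independent of $\omega$, the seeds and the auxiliary randomness. Conditioning on these fixes the marked sets, so Lemma 4 applies to each $(e,t)$. Comparing with (1) gives
$$W\ \ge\ \mathrm{Val}+\mathcal E\Big[\sum_e\sum_j\Delta_j\Big]-(2+\sqrt2)VB-\sum_i\epsilon_i.\tag{4}$$
Dropping the $\Delta_j$ and taking the supremum over marked profiles proves Theorem 1. ∎

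**Comparison with the first best.** Under Assumption 1, Lemma 1 turns a planner policy with welfare $W^\circ$ into a marked profile with
$$\mathrm{Val}\ge W^\circ-V\bar B/\sqrt2.\tag{5}$$
We have $B\le\bar B$ and $2+\sqrt2+1/\sqrt2<4.5$. So (4) gives the first claim of Theorem 2.

**Prices concentrate.** If $\bar B=0$ there are no riders, and the second claim is trivial. Otherwise choose a policy with $W^\circ\ge\mathrm{FB}-V\bar B/2$, and take the profile of Lemma 1.

Choose $p_{e,t}\in[0,V]$ so that, given $\xi$, the expected number of riders with $v_j\ge p_{e,t}$ equals $\mathbb E[|R_{e,t}|\mid\xi]$. This is possible because values have densities. The choice depends only on $\xi_{1:t}$, because the noise is independent of $\xi$.

Replace $R_{e,t}$ by the set of present riders with $v_j\ge p_{e,t}$. Property 2 of Lemma 1 is preserved. A threshold set has the largest expected total value among sets of its expected size, so (5) is preserved too.

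Now $\Delta_j=|v_j-P_j|$ when $v_j$ lies strictly between $P_j$ and $p_{e,t}$. The price $P_j$ does not depend on $u_j$, since nobody observes $u_j$ before $j$'s turn. Hence, given $\xi$, $P_j$ and the presence of $j$, the mean of $\Delta_j$ is at least $\frac{\kappa}{2V}(P_j-p_{e,t})^2$.

Finally, $W\le\mathrm{FB}$, because the planner can simulate the equilibrium. Then (4) and (5) give $\mathcal E[\sum_e\sum_j\Delta_j]\le5V\bar B+\sum_i\epsilon_i$, and the second claim follows. ∎

### 4.4 Proof of Theorem 3

Fix the driver ranks and number the drivers $1,2,\dots$ in order of seniority. At a turn of driver $i$, her *state* consists of:

- the period $t$ and the signal $\omega_t$;
- all moves made so far by drivers $1,\dots,i$;
- the current top prices.

Prices are finite sums of numbers $V/(2\sqrt n)$. So states lie in a countable set that does not depend on the bonuses.

**Construction.** Suppose each $\sigma_j^*$ with $j<i$ has been defined as a function of $j$'s state, using only the identities, ranks and bonuses of drivers $1,\dots,j$. Let these drivers follow their strategies.

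Driver $i$'s current reward is determined by her state and her choice. In the next period the stacks start empty. Before her turn, only senior riders and drivers $1,\dots,i-1$ act. By Assumption 2, the law of her next state, given the whole history, therefore depends only on her current state and choice. This holds whatever her juniors do.

She thus faces a Markov decision process with countably many states, finitely many choices, and bounded rewards, which is either finite-horizon or discounted. Let $Q_i(s,a)$ be its optimal action-value function, normalized so that the current reward has weight one. Let $\sigma_i^*(s)$ be the first maximizer of $Q_i(s,\cdot)$ in a fixed ordering of the choices. By value iteration it is measurable in the ranks and bonuses, and it uses only those of drivers $1,\dots,i$.

This defines $\sigma^*$. Each driver acts optimally after every history, so $\sigma^*$ is subgame-perfect.

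**There are no ties.** For a state $s$ in period $t$, write $Q_i(s,a)=b_{i,t,a}+Q_i^\circ(s,a)$. The second term depends on driver $i$'s later bonuses and on her seniors' bonuses, but not on her period-$t$ bonuses. So for $a\ne a'$, the event $Q_i(s,a)=Q_i(s,a')$ has probability zero. There are countably many such events. Hence almost surely every maximizer is unique, and we fix such a draw.

**All perfect equilibria agree.** Take any perfect equilibrium. We show by induction on $i$ that, from the start of any period and after any history, driver $i$ follows $\sigma_i^*$ in that period with probability one.

Suppose this holds for her seniors. They move before her within each period, and the hypothesis covers every history. So they follow $\sigma^*$ in all periods, whatever strategy she uses. She therefore faces the decision process above, and in equilibrium she attains its optimal value.

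If she made a choice other than the unique maximizer with positive probability in the current period, her value would be strictly lower. This completes the induction.

**Welfare.** The profile $\sigma^*$ uses only one-way information, with the whole senior record disclosed and the bonuses as a shared seed. A driver's total discounted bonus lies in $[0,\tau\sum_t\beta^{t-1}]$. So in the game without bonus payments, $\sigma^*$ is an $(\epsilon_i)$-equilibrium with $\epsilon_i=\tau\sum_t\beta^{t-1}$. Theorem 1 gives the bound. ∎

## 5 The Value of Seniority

It would seem fairer to redraw the order in each period, or to clear each route by an auction. We show that either change destroys the guarantee of Theorem 3.

Consider one location and $T=\infty$. There are $N\ge k$ drivers, and the only move is the route from the location to itself, at zero cost. In each period $k$ new riders arrive, with independent private values equal to $1$ or $1/4$ with equal probability. All drivers have the same disutility $X$. There are two markets, $X=0$ and $X=3/4$, and the platform does not know which one it faces. In both, $\mathrm{OPT}=\mathrm{FB}$.

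A *restarting mechanism* is a finite game form that is played afresh in every period. Agents choose strategies, which may include arbitrary messages or contingent choices. The outcome is a lottery over matchings and payments. We assume three properties.

1. *Symmetry.* Permuting the drivers' strategies permutes their outcomes and leaves the riders' service and payments unchanged in law.
2. *Voluntary participation.* Each agent has a strategy that guarantees no trip and no charge.
3. *Limited subsidy.* For every strategy profile, expected driver pay exceeds expected rider payments by at most $k/100$.

Before each period, the drivers see a shared random signal. Afterwards the signal and the chosen strategies become public. In a perfect equilibrium, each period's riders also best respond.

**Theorem 5.** *Fix $N\ge k\ge1$ and a restarting mechanism with properties 1–3. For all $\beta$ sufficiently close to $1$, at least one of the two markets has a perfect equilibrium whose expected welfare in every period is at least $k/50$ below the first best.*

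By Theorem 3, seniority pricing loses at most $4\sqrt k+\tau N$ per period, on discounted average, in both markets and for every $\beta<1$. It satisfies properties 2 and 3 when $\tau\le k/(100N)$.

*Proof.* A finite game has an equilibrium that is invariant under its symmetries [15]. In each market, choose an equilibrium of the one-period game that is symmetric among drivers.

When $X=0$, let $q_H$ and $q_L$ be the probabilities that a rider of value $1$ or $1/4$ is served, averaged over riders. Define $q_H'$ and $q_L'$ likewise when $X=3/4$. The welfare losses per rider are
$$\lambda=\tfrac12(1-q_H)+\tfrac18(1-q_L),\qquad \lambda'=\tfrac18(1-q_H')+\tfrac14q_L' .$$
If either is at least $1/50$, repeating that equilibrium proves the theorem. So assume both are smaller. Then $q_L>0.84$, $q_H'>0.84$ and $q_L'<0.08$.

**Competition pays little.** When $X=0$, let $\pi_H$ and $\pi_L$ be the average expected payments of the two rider types. Voluntary participation gives $\pi_L\le q_L/4$. A high-value rider can imitate a low-value one, so $\pi_H\le q_H-q_L+\pi_L$. Total expected driver pay is therefore at most
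$$\frac k2\Big(q_H-\frac{q_L}2\Big)+\frac k{100}<0.30k .$$

**Imitating high costs pays more.** When $X=3/4$, voluntary participation implies that total expected driver pay is at least $\frac34\cdot\frac k2\,q_H'>0.315k$.

**Patient drivers sustain the imitation.** In the market $X=0$ we use trigger strategies, as in [8]. The shared signal draws a pure strategy for each driver from the $X=3/4$ equilibrium, and drivers obey it. Riders play their $X=3/4$ strategies. After any driver disobeys, everyone plays the $X=0$ equilibrium forever.

Riders best respond in both phases. Their payoffs do not involve $X$, and they do not see the current signal. Drivers best respond in the second phase, which repeats a one-period equilibrium.

In the first phase, a driver's gain from disobeying once is bounded independently of $\beta$. By symmetry, she then loses at least $0.015k/N$ in every later period. For $\beta$ close to $1$ she obeys, and by the one-shot deviation principle the profile is a perfect equilibrium. Its loss per period is at least $\frac k8(1-q_L')>k/50$. ∎

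In this equilibrium every driver can be punished by the others. Under seniority pricing the most senior driver cannot be punished at all. Once her behavior is fixed, neither can the next driver, and collusion unravels down the order.

## References

[1] S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.

[2] I. Ashlagi, J. Leshno, P. Qian and A. Saberi. Queue lengths as constantly adapting prices: Allocative efficiency under random dynamics. EC, 2020.

[3] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.

[4] P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

[5] J. M. Cashore, P. I. Frazier and É. Tardos. Dynamic pricing provides robust equilibria in stochastic ride-sharing networks. arXiv:2205.09679, 2022.

[6] J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: Existence of equilibria and convergence. arXiv:1909.01209, 2019.

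[7] M. Feldman, N. Gravin and B. Lucier. Combinatorial auctions via posted prices. SODA, 2015.

[8] J. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies*, 1971.

[9] E. Green. Noncooperative price taking in large dynamic markets. *Journal of Economic Theory*, 1980.

[10] Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. EC, 2020.

[11] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. SODA, 2005.

[12] E. Koutsoupias and P. Lazos. Online trading as a secretary problem. SAGT, 2018.

[13] H. Ma, F. Fang and D. Parkes. Spatio-temporal pricing for ridesharing platforms. *Operations Research*, 2022.

[14] H. Moulin and S. Shenker. Serial cost sharing. *Econometrica*, 1992.

[15] J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.

[16] M. Pai, A. Roth and J. Ullman. An antifolk theorem for large repeated games. *ACM Transactions on Economics and Computation*, 2016.

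[17] I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory*, 2003.

[18] M. Tripathy, J. Bai and H. S. Heese. Driver collusion in ride-hailing platforms. *Decision Sciences*, 2023.

[19] E. Winter. Incentives and discrimination. *American Economic Review*, 2004.

[20] C. Yu and H. Ma. Iterative network pricing for ridesharing platforms. arXiv:2311.08392, 2023.

[21] C. Yu, H. Ma and A. Wierman. Price cycles in ridesharing platforms. arXiv:2202.07086, 2022.

## Appendix A. Proof of Theorem 4

Let $\delta=k^{-1/2}$. Each rider has value $1$ with probability $1/2$, value $1/2$ with probability $\delta$, and value $0$ otherwise. The optimum serves the $k$ highest values, so the mechanism's loss is nonnegative in every realization.

Call a quote *low* if it lies in $(0,1/2]$ and *high* if it lies in $(1/2,1]$. We may assume every rider receives one of these. A nonpositive quote can be replaced by a low one, which only excludes riders of value $0$. A quote above $1$, or no quote, can be replaced by a high one whose answer is ignored.

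**What the mechanism knows.** The *transcript* consists of the quotes, the answers and the mechanism's randomness. Given the transcript, the values are independent. Two kinds of rider remain *ambiguous*:

- A rider who accepted a low quote has value $1/2$ with probability $\delta/(1/2+\delta)\in[\delta,2\delta]$, and value $1$ otherwise.
- A rider who declined a high quote has value $1/2$ with probability $2\delta$, and value $0$ otherwise.

Let $H$ and $G$ count the riders of value $1$ and $1/2$, and let $Y$ count acceptances. Then $H\le Y\le H+G$, and the same holds within any subset of riders. Given any transcript, $G$ has mean and variance at most $4\sqrt k$. So $G\le5\sqrt k$ with conditional probability $1-o(1)$, uniformly over transcripts.

**The first $k$ riders approached.** Each is ambiguous with probability at least $1/2$, whatever happened before. By Chebyshev's inequality, for large $k$ the following both hold with probability at least $1/2$:

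- At least $k/3$ of these riders are ambiguous, so at least $k/6$ are ambiguous of the same kind.
- Their number of acceptances is within $3\sqrt k$ of $k/2$.

**The last $k$ riders approached.** Their values are i.i.d. and independent of the first half of the transcript. Let $H_2$ and $G_2$ be their counts of values $1$ and $1/2$. We have $G_2\le2\sqrt k$ with probability $1-o(1)$. By the central limit theorem, there is $c_0>0$ such that, for large $k$, each of the events
$$\{H_2\le k/2-10\sqrt k,\ G_2\le2\sqrt k\},\qquad\{8\sqrt k\le H_2-k/2\le9\sqrt k,\ G_2\le2\sqrt k\}$$
has probability at least $c_0$. Hence, with probability at least $c_0/2$, the transcript falls in one of the following two cases. In each, we condition on the transcript alone.

*Case 1: at least $k/6$ riders declined a high quote, and $Y\le k-5\sqrt k$.* With conditional probability $1-o(1)$ we have $H+G\le k$, so the optimum serves every rider of positive value. With conditional probability $1-o(1)$, at least $\sqrt k/4$ of those who declined have value $1/2$. The mechanism cannot serve them, so it loses at least $\sqrt k/8$.

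*Case 2: at least $k/6$ riders accepted a low quote, and $k+5\sqrt k\le Y\le k+14\sqrt k$.* With conditional probability $1-o(1)$ we have $H\ge Y-G\ge k$, so the optimum is $k$. For large $k$, at most $Y-k/6\le11k/12$ riders accepted a high quote. So at least $k/12$ drivers are idle or carry a rider who accepted a low quote. Each of them independently produces value at most $1/2$ with probability at least $\delta$. With conditional probability $1-o(1)$, at least $\sqrt k/16$ do so, and the loss is at least $\sqrt k/32$.

The expected loss is therefore at least $(1-o(1))\,c_0\sqrt k/64$. ∎
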